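# On replica symmetry breaking in the Edwards–Anderson model on specially constructed periodic graphs in dimension $d\ge3$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Edwards–Anderson model with Ising spins, i.i.d. centred Gaussian pair couplings and no field. For every $d\ge3$ and every compact interval of positive temperatures, we construct a $\mathbb Z^d$-periodic graph of bounded degree on which replica symmetry is broken. With periodic boundary conditions, the overlap of two replicas lies near zero or near one pair of nonzero values, with probability tending to one. Both alternatives have probability bounded away from zero in all large volumes. The infinite graph almost surely has pure states that are not related by the spin flip. The proof first shows that random pair interactions can imitate a random energy model, and then bounds the cost of an interface between replicas through an entropy balance for arbitrary regions. The graph has a very large unit cell, and the result covers neither the hypercubic lattice nor $d=2$.

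## I. Introduction

In the mean-field theory of spin glasses, the low-temperature Gibbs measure is shared among macroscopically different states whose free energies differ by amounts of order one [1]. Two samples may fall in the same state or in different ones, so their overlap stays random in the thermodynamic limit. This is replica symmetry breaking (RSB). For the short-range Edwards–Anderson (EA) model [2], the droplet theory predicts instead a single pair of states [3].

Del Ferraro, Wang, Zhou and Aurell [4] wrote one-step RSB equations for the two-dimensional EA model, by summing over stationary points of a region-based free energy. One of their aims was to find an argument for the mean-field picture in finite dimension. Their construction assumes that the Gibbs measure splits into several states. We ask whether this happens in any periodic, finite-dimensional EA model.

The closest rigorous results either take a mean-field limit or change the model. Local overlaps have been studied in the Kac limit [5] and in the limit of large dimension [6]. RSB has been obtained for long-range interactions [7], and for a ferromagnet in a random field that vanishes with the volume [8]. For short-range models with many-valued spins there is numerical and heuristic work [9,10].

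We prove that the EA model itself breaks replica symmetry on suitable periodic graphs in every dimension $d\ge3$. Only the graph is chosen. It does not depend on the volume, and all its bonds have the same Gaussian law.

Section II states the result. Section III builds a finite graph whose free energy, as a function of its boundary spins, resembles Derrida's random energy model [11]. Section IV assembles copies of it into a periodic graph. Section V bounds interfaces, completes the proof and compares the method with earlier ones. Section VI discusses what remains open. Two appendices contain the multiscale estimates.

## II. The Edwards–Anderson model on a periodic graph

A *periodic graph* $\mathbb G$ is a simple, locally finite graph on which $\mathbb Z^d$ acts freely by automorphisms, with finitely many orbits of vertices. On the torus $\mathbb G/L\mathbb Z^d$ the Gibbs measure is
$$G(\sigma)\propto\exp\Big(\beta\sum_{(ij)}J_{ij}\sigma_i\sigma_j\Big),\qquad \sigma_i=\pm1,$$
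with independent standard Gaussian $J_{ij}$. Let $\sigma^1,\sigma^2$ be independent samples from $G$, and let $R_{12}$ be the average of $\sigma_i^1\sigma_i^2$ over all vertices. The symbols $\mathbb P$ and $\mathbb E$ refer to couplings and samples together. Put $q_\beta=\mathbb E\tanh^2(\beta J_{ij})$.

**Theorem 1.** *Let $d\ge3$, let $I\subset(0,\infty)$ be a compact interval, and let $0<\varepsilon<\frac14\min_I q_\beta$. There are a connected periodic graph $\mathbb G$ and constants $m>0$, $L_0$ such that the following holds for all $\beta\in I$ and $L\ge L_0$.*

*(a) With probability at least $1-\exp(-L^{1/(2d)})$, either $|R_{12}|\le\varepsilon$ or $\big||R_{12}|-q_\beta\big|\le\varepsilon$.*

*(b) $m\le\mathbb P(|R_{12}|\le\varepsilon)\le\frac12$.*

*(c) For almost every $J$, the model on $\mathbb G$ has two extremal Gibbs measures that are neither equal nor spin flips of each other.*

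We write $q(s,s')$ for the normalized scalar product of two sign vectors. We use three standard Gaussian facts [12,13].

* **(G1)** If a law has a log-concave density with respect to the standard Gaussian, and $f$ is $v$-Lipschitz, then $\mathbb Ee^{\theta(f-\mathbb Ef)}\le e^{\theta^2v^2/2}$.
* **(G2)** (Sudakov–Fernique.) Let $X,Y$ be centred Gaussian vectors indexed by $\mathcal I$, with $\mathbb E(X_i-X_j)^2\le\mathbb E(Y_i-Y_j)^2+\Delta$. For any numbers $a_i$,
$$\mathbb E\max(a_i+X_i)\le\mathbb E\max(a_i+Y_i)+\sqrt{\Delta\log|\mathcal I|}.$$
* **(G3)** (Sudakov.) If $\mathbb E(X_i-X_j)^2\ge\Delta$ for $i\ne j$, then $\mathbb E\max X_i\ge c\sqrt{\Delta\log|\mathcal I|}$.

## III. Random energies from pair interactions

A *gadget* is a finite multigraph in which some vertices are declared *terminals* and every edge is replaced by a path of three bonds. It stays a simple graph when terminals are identified. Summing over its internal spins gives a log-partition function
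$$F(\sigma)=\sum_S\hat F(S)\prod_{i\in S}\sigma_i$$
of the terminal spins. Only sets $S$ of even size occur.

The law of $F$ is *gauge invariant*: it is unchanged by flipping any one argument. Hence the coefficients with $S\neq\emptyset$ are centred and uncorrelated. Their variances $V_S$ form the *spectrum* of the gadget. Set
$$V=\sum_{S\ne\emptyset}V_S,\qquad \xi(q)=V^{-1}\sum_{S\neq\emptyset}V_S\,q^{|S|}.$$

**Proposition 2.** *For every $\eta>0$ there is a gadget such that $\xi(q)\le\eta$ for all $|q|\le1-\eta$ and $\beta\in I$. The ratio $\max_IV/\min_IV$ is bounded in terms of $I$ alone.*

The rest of this section proves the proposition, and its notation is local.

### A. Realizable covariances

Let $\lambda(\beta)^2$ be the variance of the effective coupling of one three-bond path. Call a gauge-invariant random function $\Phi$ *realizable* if its spectrum is a limit, uniform on $I$, of gadget spectra multiplied by $\mathrm{const}\cdot\lambda(\beta)^{-2}$. If $\Phi$ is not even, we apply this definition to $\Phi(\sigma_0\sigma)$, with an extra terminal $\sigma_0$.

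Realizable spectra are closed under limits and under identification of variables. They are closed under nonnegative linear combinations, since gadgets can be joined along their terminals. In particular, independent centred Gaussian pair couplings and fields with any variances are realizable. We need one further rule:

*If $H(\sigma,s)$ is centred, Gaussian and realizable, then $\max_sH(\sigma,s)$ is realizable.*

Indeed, take a gadget that approximates $H$, join $k$ independent copies, and make the spins $s$ internal. Remove the constant terms and divide by $\sqrt k\,\lambda(\beta)$. By the central limit theorem the sum of the copies converges to a Gaussian function, with second moments and uniformly on $I$. On this scale $\log\sum_s\exp$ becomes $\max_s$, which is Lipschitz in the Fourier coefficients. This proves the rule.

Let $\mathcal X$ be the set of series $\zeta(q)=\sum_{p\ge1}\zeta_pq^p$, with $\zeta_p\ge0$ and $\zeta(1)<\infty$, for which the covariance $\zeta(q(s,s'))$ is realizable on every cube. It contains $q$ and $q^2$ and is closed under convergent sums. The rule applied to $\max_{s=\pm1}s\sum_iJ_i\sigma_i$ shows that it contains
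$$\xi_0(q)=\tfrac2\pi\big(q\arcsin q+\sqrt{1-q^2}-1\big).$$
All even coefficients of $\xi_0$ are positive, and $\xi_0''(1)=\infty$.

**Lemma 3.** *There is $a\in(0,1)$ with the following property. For every $j$ there are polynomials $\phi,\psi$ with nonnegative coefficients, where $\phi$ is odd of degree at most $D=3^j$ and*
$$\phi(1)=1,\qquad\phi(1-x)\le(1-ax)^j+3^{-j}\quad(0\le x\le1),$$
*such that the covariance $\psi(q(s,s'))+\sigma\sigma'\phi(q(s,s'))$ on $\{\pm1\}\times\{\pm1\}^n$ is realizable for every $n$.*

*Proof.* Take a ternary tree of depth $j$. Give the bonds at height $k$ above the leaves Gaussian couplings of standard deviation $\epsilon^k$, and join the root to $\sigma$ by a coupling $\epsilon^jJ$. Maximizing over the non-leaf tree spins gives a realizable function $E_0+\sigma E_1$ of the leaves, with $|E_1|\le\epsilon^j|J|$. As $\epsilon\to0$, the ratio $E_1/(\epsilon^jJ)$ tends almost surely to the output of the iterated gates $\mathrm{sign}(J_1s_1+J_2s_2+J_3s_3)$.

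Attach the leaves to independent uniform coordinates of $s$, and average the spectra. One gate maps an input correlation $q$ to $f(q)=(1-a)q+aq^3$. Here $a>0$, because the gate is a signed majority with positive probability. After normalization $\phi\to f^{\circ j}$. Finally $f(q)\le(1-ax)q$ for $0\le q\le1-x$. ∎

### B. Low-lying states of a mean-field core

Fix $\xi_1\in\mathcal X$ with $\xi_1(1)\le1$. Put $\xi_c=q+Aq^2+\xi_0+\xi_1$, where $A$ is a large absolute constant. Fix $j$ and $u\ge1$. On $\{\pm1\}^n$, let $H_c$ be Gaussian with covariance $n\xi_c+u\psi$, and let $z,z_1,z_2,\dots$ be independent Gaussian functions with covariance $\phi$. Then
$$\max_s\Big[H_c(s)+\sqrt{u/k}\,\sum_{i\le k}\sigma_iz_i(s)\Big]$$
is realizable. Its covariance is a function of $q(\sigma,\sigma')$ that does not depend on $k$. Removing the constant term gives an element $\zeta\in\mathcal X$. By Gaussian interpolation, for $0\le q\le1$,
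$$\zeta(q)=\int_{u(1-q)}^u\omega(r)\,dr,\qquad\omega(r)=\mathbb E\,\phi(q(s,s')).\tag{1}$$
Here $s,s'$ are the maximizers of two copies $H,H'$ of $H_c+\sqrt u\,z$. The copies coincide except for independent summands $\sqrt r\,z'$ and $\sqrt r\,z''$.

In this section $n\to\infty$ first, and $c,C$ do not depend on $j$ or $u$.

Write $H$ as a linear function of a standard Gaussian vector $g$. Let $\mathcal K$ be the convex cone on which the all-plus configuration $+$ is the maximizer, and let $\pi$ be the law of $g$ conditioned on $\mathcal K$. By gauge invariance $\mathcal K$ has probability $2^{-n}$, and $\pi$ describes $H$ as seen from its maximizer.

If $\mathcal G\subset\mathcal K$, $\mathcal G+v\subset\mathcal K$ and $\pi(\mathcal G)=\mathsf p$, then
$$\langle v,\mathbb E_\pi g\rangle\ge\log \mathsf p-\tfrac12|v|^2-|v|\sqrt{(1-\mathsf p)/\mathsf p}.\tag{2}$$
Indeed, $1\ge \mathsf p\,\mathbb E_\pi[e^{-\langle v,g\rangle-|v|^2/2}\mid\mathcal G]$. Apply Jensen's inequality and the bound $\mathrm{Var}_\pi\langle v,g\rangle\le|v|^2$ from (G1).

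Suppose $H$ has an independent component $Y$ with covariance $T\chi(q)$, where $\chi(1)=1$. Put $e_\chi=\mathbb E_\pi Y(+)/T$, and write $e_p$ when $\chi=q^p$. Adding $\chi(q(\cdot,+))$ to $H$ is a shift $v$ with $|v|^2=1/T$ and $\langle v,\mathbb E_\pi g\rangle=e_\chi$. Applying (2) with $\mathcal G=\mathcal K$ and an infinitesimal shift gives
$$1-\chi\le C'(1-\chi')\ \text{ on }[-1,1]\quad\Longrightarrow\quad e_\chi\le C'e_{\chi'}.\tag{3}$$
Since $\pi$ has relative entropy $n\log2$,
$$\sum_p\xi_{c,p}\,e_p^2\le2\log2.\tag{4}$$

By (G3), $\mathbb E\max H\ge c\sqrt A\,n$. The components other than $Aq^2$ contribute at most $Cn$. For large $A$ this gives $e_2\ge c$. Since $1-q^2\le2(1-q^p)$ and $1-\phi\le D(1-q)$, (3) and (4) give
$$e_p\ge c\ \text{ for all degrees present},\qquad e_1\le C,\qquad e_\phi\le CD.\tag{5}$$
Because $\xi_0''(1)=\infty$, (4) also shows:
$$\text{for each }\epsilon>0\text{ there is }P(\epsilon)\text{ such that }e_p\le\epsilon p\text{ for some even }p\le P(\epsilon).\tag{6}$$

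**Lemma 4.** *There is an absolute $x_0>0$ such that, for $0<r\le u$, $\theta>\phi(1-x_0)$ and $x>0$,*
$$\limsup_n\mathbb P\big(\phi(q(s,s'))\ge\theta\big)\le C\exp\big(-c\sqrt r\,[\theta-\phi(1-x_0)]\big),\tag{7}$$
$$\mathbb P\big(q(s,s')\le1-x\big)\le C\sqrt{re_\phi/x}.\tag{8}$$

*Proof.* By (5) and (6) there is a bounded $p$ with $e_p\le pe_1/4$. The polynomial $f(q)=q^p-1+\frac p2(1-q)$ satisfies $f\le p$ on $[-1,1]$. It satisfies $f\le0$ for $q\ge1-2x_0$, if $2x_0\le1/p$.

Let $\mathcal G_T$ be the event that every configuration with overlap less than $1-2x_0$ with the maximizer lies at least $T$ below the maximum. Adding $(T/p)f(q(\cdot,+))$ maps $\mathcal G_T\cap\mathcal K$ into $\mathcal K$. This shift has $|v|\to0$ and $\langle v,\mathbb E_\pi g\rangle\le-Te_1/4$. So (2) gives
$$\limsup_n\mathbb P(\mathcal G_T)\le e^{-cT}.$$

Now replace $z''$ by $z''+\phi(q(\cdot,s))$. This is a Gaussian shift of norm one, chosen independently of $z''$. On the event in (7), it raises the maximum of $H'$ by at least $\sqrt r\,\theta$. It raises configurations with $q(\cdot,s)\le1-x_0$ by at most $\sqrt r\,\phi(1-x_0)$. Since $1-q$ is a metric, the shifted $H'$ lies in $\mathcal G_T$ with $T=\sqrt r[\theta-\phi(1-x_0)]$. By Cauchy–Schwarz this has probability at most $(e\,\mathbb P(\mathcal G_T))^{1/2}$, which proves (7).

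For (8), consider the event that $H(s)-H(\cdot)\ge\tau(1-q(s,\cdot))$ everywhere. Seen from $s$, it is the translate of $\mathcal K$ by $\tau q(\cdot,+)$. By Jensen's inequality its probability is at least $e^{-\tau e_1-\tau^2/2n}\ge1-C\tau$. Moreover,
$$\mathbb E[H(s)-H(s')]=\mathbb E[H'(s')-H(s')]=re_\phi.\tag{9}$$
So the probability in (8) is at most $C\tau+re_\phi/(\tau x)$. Optimize over $\tau$. ∎

**Lemma 5.** *Suppose that $[\xi_1(1)-\xi_1(1-x)]/(x\log\frac1x)\to\infty$ as $x\to0$. There is $x_1>0$, depending only on $\xi_1$, with the following property. For every $x_2\in(0,x_1)$, with probability tending to one, all configurations whose overlap with the maximizer lies in $[1-x_1,1-x_2]$ are at least $c(x_2)n$ below the maximum.*

*Proof.* Under $\pi$, the mean of the coupling tensor of degree $p$ has norm $O(\sqrt n)$. By permutation symmetry it is constant on distinct indices. So this component has mean $n\xi_{c,p}e_pq^p+o(n)$ at a point whose overlap with $+$ is $q$. Since $|\mathbb E_\pi g|^2\le2n\log2$, the degrees above $P$ contribute at most $Cn(\sum_{p>P}\xi_{c,p})^{1/2}$, and the terms $\phi,\psi$ contribute $O(\sqrt n)$.

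Put $\Delta=\xi_c(1)-\xi_c(q)$. By (5), $H(+)-H(\cdot)$ has mean at least $cn\Delta-o(n)$. Its Lipschitz constant is $(2n\Delta+O(1))^{1/2}$. By (G1) it falls below $cn\Delta/2$ with probability at most $e^{-c'n\Delta}$. There are at most $e^{Cnx\log(1/x)}$ points with $q=1-x$, so a union bound applies. ∎

### C. Proof of Proposition 2

We apply the construction twice.

*First pass.* Take $\xi_1=0$. By Lemma 3, for large $j$ we may choose $u=e^{cj}$ with $\phi(1-x_0)\le1/u$. Using (7) with $\theta=2u^{-1/4}$ for $r\ge u^{3/4}$, we get $\zeta(1)\le Cu^{3/4}$ when $n$ is large.

On the other hand, $\phi\ge\frac34$ for $q\ge1-\frac1{4D}$. So (5) and (8) give $\omega(r)\ge\frac12$ for $r\le c/D^2$. Thus $\zeta^{(j)}=\zeta/\zeta(1)\in\mathcal X$ satisfies
$$1-\zeta^{(j)}(1-x)\ge ce^{cj}x\qquad\text{for }x\le e^{-Cj}.$$
Hence $\xi_1=\sum_{j\ge j_0}j^{-2}\zeta^{(j)}\in\mathcal X$ satisfies the hypothesis of Lemma 5.

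*Second pass.* Use this $\xi_1$. We first show that $e_\phi\le C$ for large $n$, uniformly in $j$ and $u$. By (6), choose $p\le P=P(1/D)$ with $e_p\le p/D$. Put $x_2=\min(1/P,1/(4D))$ and
$$f(q)=\frac2{x_1}\,q+\frac{2D}p\,q^p-\phi(q).$$
Then $f\le f(1)$ outside the window of Lemma 5, and $f\le f(1)+2$ inside it. Adding $f(q(\cdot,+))$ therefore maps the event of Lemma 5 into $\mathcal K$. This shift has $|v|^2\le1+o(1)$, so (2) gives $e_\phi\le2e_1/x_1+3$.

By (9) and Lemma 5, $q(s,s')$ avoids the window with probability tending to one. Above the window $\phi\ge\frac34$, and below it $\phi\le\phi(1-x_1)$. For large $j$, Lemma 4 then yields, in the limit $n\to\infty$,
$$\omega(r)\ge\tfrac12\quad(r\le c),\qquad\qquad\omega(r)\le\phi(1-x_1)+Ce^{-c\sqrt r}.$$
By (1), $\zeta(1)\ge c$ and
$$\zeta(1-\eta)\le u\,\phi(1-x_1)+C\int_{\eta u}^\infty e^{-c\sqrt r}dr+o(1).$$
Choosing $u$, then $j$, then $n$ large gives $\zeta(1-\eta)\le\frac\eta4\zeta(1)$.

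Take the Gaussian function with covariance $\zeta/\zeta(1)$ on $k$ spins. By the law of large numbers, the generating function of its spectrum tends to $\zeta/\zeta(1)$ as $k\to\infty$. Counting $\sigma_0$ as an ordinary terminal only enlarges the sets $S$. A sufficiently close gadget therefore has the required $\xi$, and its $V$ is within a factor two of a constant times $\lambda(\beta)^2$. ∎

## IV. The periodic graph and its local properties

### A. Construction

Let $\Lambda=(\mathbb Z/L\mathbb Z)^d$ and $N=L^d$. We call the points of $\Lambda$ *cells*. Each cell $x$ carries $M$ *principal* spins, written $\sigma_x\in\{\pm1\}^M$. There are three kinds of bonds.

1. For each positively oriented edge $e=(x,x')$, we attach $\alpha M$ copies of the gadget of Proposition 2 to the $2M$ spins $\sigma_e=(\sigma_x,\sigma_{x'})$. The pattern of attachment is the same for all edges.
2. In each cell, the principal spins are joined by a fixed connected simple graph $B$, with $|B|=\lfloor\theta_0\alpha M\rfloor$ bonds.
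3. Each principal spin carries a large fixed number of pendant leaves. They do not affect the law of the other spins, and we ignore them until Section V.C.

From now on $\sigma$ denotes the principal spins. Put $b=\sqrt{\alpha V}$. Summing out the gadgets gives
$$G(\sigma)\propto e^{b\mathcal H(\sigma)},\qquad\mathcal H=\sum_ew_e(\sigma_e)+\sum_xy_x(\sigma_x).$$
Here $bw_e$ is the sum of $F-\hat F(\emptyset)$ over the copies on $e$, and $by_x=\beta\sum_BJ_{ij}\sigma_i\sigma_j$. Then $w_e$ has variance $M$. The function $y_x$ has covariance $tMQ_B$, where $Q_B$ is the bond overlap on $B$ and $t=\beta^2|B|/(b^2M)$.

The parameters are chosen in the following order. First comes a small $t_0=t_0(d,\varepsilon)$. By Proposition 2, once the gadget is fixed, $\theta_0$ can be chosen so that $t\in[t_-,t_0]$ on $I$, with $t_->0$ depending only on $t_0$ and $I$. We then choose
$$\delta,\qquad\eta\ \text{(and the gadget)},\qquad1/\alpha,\qquad1/M$$
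successively small. The symbol $o(1)$ now denotes a quantity that these choices make arbitrarily small, uniformly in $\beta\in I$ and in the volume. Constants $c,C$ depend only on $d$. Constants $c_*,C_*$ may depend on everything chosen before $M$.

Attach the terminals uniformly at random, and let $B$ be a Hamiltonian path together with random bonds. By Hoeffding's inequality and a union bound, there is a deterministic choice for which, for all pairs of configurations,
$$\big|\mathbb E\,w_e(\sigma)w_e(\tau)-M\xi(q(\sigma,\tau))\big|\le\eta M,\qquad|Q_B-q^2|\le\eta.\tag{10}$$
Fix such a choice. The graph is connected after discarding components without principal spins. All edges of $\Lambda$ are equivalent under its symmetries.

Since $F$ is Lipschitz in the couplings, a Taylor expansion gives, for fixed $\sigma,\tau$ and bounded $\theta,\theta'$,
$$\log\mathbb Ee^{\theta w_e(\sigma)+\theta'w_e(\tau)}=\tfrac M2\big(\theta^2+\theta'^2+2\theta\theta'\xi(q(\sigma,\tau))+o(1)\big).\tag{11}$$

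### B. Comparison with independent energies

The symbols $z_e,z_e',h_e,h_e'$ denote independent functions, all of whose values are independent $N(0,M)$ variables.

**Lemma 6.** *Let the sums below run over $n$ edges, and let $a$ be any function of the configurations. Then*
$$\mathbb E\max\Big[a+\sum w_e(\sigma_e)\Big]\ge\mathbb E\max\Big[a+\sum z_e(\sigma_e)\Big]-o(1)Mn.\tag{12}$$
*If $0\le\kappa\le1$ and the maximum runs over pairs with $|q(\sigma_e,\tau_e)|\le1-\eta$ for all $e$, then*
$$\mathbb E\max\Big[a+\sum\big(w_e(\sigma_e)+\kappa w_e(\tau_e)\big)\Big]\le\mathbb E\max\Big[a+\sum\big(z_e(\sigma_e)+\kappa z'_e(\tau_e)\big)\Big]+o(1)Mn.\tag{13}$$

*Proof.* At most $2^{4Mn}$ indices matter. Replace the maximum by $\theta^{-1}\log\sum e^{\theta(\cdot)}$, at a cost $CMn/\theta$. Then replace the gadgets one at a time by Gaussian functions with the same covariance. Third-order Taylor expansion bounds the total cost by $\theta^2\alpha^{-1/2}Mn$ times a constant depending on the gadget. So we may take the $w_e$ to be Gaussian.

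Now (13) follows from (G2). Indeed, by (10) all covariances are at least $-\eta M$, and the covariance of $w_e(\sigma_e)$ and $w_e(\tau_e)$ within an allowed pair is at most $2\eta M$.

For (12), colour $\{\pm1\}^{2M}$ greedily with $e^{o(1)M}$ colours, so that distinct points of one colour have $|q|\le1-\eta$. By (G1), restricting the right-hand maximum to the best deterministic assignment of colours to edges costs $o(1)Mn$. On that class (G2) applies. ∎

### C. Energies and local overlaps

Let $q_x,q_e$ be the overlaps of $\sigma^1,\sigma^2$ on a cell and on an edge. For a Gibbs sample $\sigma$, put
$$\bar w=\mathbb Ew_e(\sigma_e)/M,\qquad\bar y=\mathbb Ey_x(\sigma_x)/M,\qquad w_*=\sqrt{2\log2/d}.$$

Let $g_{ij}=J_{ij}\sigma_i\sigma_j$ be the couplings seen from the sample, internal spins included. Then $g$ is independent of the spins. Its density with respect to the standard Gaussian is
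$$\rho(g)=2^{\#\text{spins}}\,e^{\beta\sum g_{ij}}/Z(g).\tag{14}$$
Since $\log Z$ is convex, $\rho$ is log-concave and (G1) applies to $g$.

**Lemma 7.**

*(a) $|\bar w-w_*|\le C\sqrt t$ and $ct\le\bar y\le C\sqrt t$.*

*(b) $\mathbb E(1-q_x^2)=o(1)$.*

*(c) $\mathbb P(|q_e|<1-\delta)\ge c/b$.*

*(d) With probability at least $1-Ce^{-c_*N}$, the following holds: if at most $2\eta N$ cells have $|q_x|\ge1-\delta$, then $N^{-1}\sum_xq_x^2\le\varepsilon^2/4$.*

*Proof.* (a) The couplings $J_e$ of different edges are independent. So their mutual informations with $\sigma$ sum to at most $MN\log2$, and each is at most $Mw_*^2/2$. The entropy inequality gives
$$\mathbb Ef(\sigma_e,J_e)\le\tfrac12Mw_*^2+\log\mathbb E_0e^f,\tag{15}$$
where under $\mathbb E_0$ the spins are uniform and independent of $J$. Taking $f=w_*w_e$ and using (11), we get $\bar w\le w_*+o(1)$. Also $\bar y\le\mathbb E\max y_x/M\le C\sqrt t$.

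For the lower bounds, apply (12) to all edges. By (G2) we may then replace $z_e(\sigma_x,\sigma_{x'})$ by $(h_e(\sigma_x)+h'_e(\sigma_{x'}))/\sqrt2$. The cells decouple, and
$$N^{-1}\mathbb E\max\mathcal H\ge\mathbb E\max_{\sigma_x}\big[\sqrt d\,h(\sigma_x)+y_x(\sigma_x)\big]-o(1)M.$$
For small $r$, the $e^{rM}$ largest values of $\sqrt d\,h$ exceed $(dw_*-Cr)M$ with high probability. Their locations form a uniformly random set, independent of $y_x$, whose pairwise overlaps are at most $\frac12$ in absolute value with high probability. By (G3), the maximum of $y_x$ on this set has mean at least $c\sqrt{tr}\,M$.

Take $r$ to be a small multiple of $t$. Since $\mathbb E\mathcal H(\sigma)\ge\mathbb E\max\mathcal H-MN/b$, we obtain $d\bar w+\bar y\ge dw_*+ct$. Together with the upper bounds, this proves (a).

(b) Gaussian integration by parts gives $\bar y=bt\,\mathbb E(1-Q_B(\sigma^1_x,\sigma^2_x))$. Use (a) and (10).

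(c) Let $T$ be the maximum of $w_e(\tau)$ over $1-2\delta\le q(\tau,\sigma_e)<1-\delta$. There are $e^{o(1)M}$ such $\tau$. Call $\sigma_e$ *rigid* if $T<w_e(\sigma_e)$. Taking $f=w_*(w_e+T/2)$ in (15) and using (11), we find
$$\mathbb ET/M\le2(w_*-\bar w)+w_*/4+o(1)\le w_*/2.$$
The difference $w_e(\sigma_e)-T$ is a $C_*\sqrt M$-Lipschitz function of $g$. So the sample is rigid except with probability $e^{-c_*M}$.

Let $\hat\sigma$ maximize $w_e$ over $q(\cdot,\sigma_e)\ge1-2\delta$, with ties broken by a fixed order on pairs $\{\pm\tau\}$. If $\sigma_e$ is rigid, then $q(\hat\sigma,\sigma_e)\ge1-\delta$. Hence two rigid samples with $|q_e|\ge1-\delta$ have $\hat\sigma^1=\pm\hat\sigma^2$.

The map $\sigma_e\mapsto\hat\sigma$ does not depend on $y_x$. For an endpoint $x$ of $e$, integration by parts and exchange of the replicas give
$$\mathbb Ey_x(\hat\sigma^1_x)=btM\,\mathbb E\big[Q_B(\hat\sigma_x^2,\sigma_x^2)-Q_B(\hat\sigma_x^1,\sigma_x^2)\big]\le2btM\,\mathbb P(\hat\sigma^1\ne\pm\hat\sigma^2).$$
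By (10), the expected maximum of $y_x(\sigma)-y_x(\tau)$ over $q(\sigma,\tau)\ge1-4\delta$ is $o(1)M$. So the left side is at least $(\bar y-o(1))M\ge ctM$. This proves (c).

(d) By (a) and (G1), both replicas have $\sum_ew_e\ge(w_*-C\sqrt t)dMN$, except with probability $2e^{-c_*N}$. Consider a fixed pair satisfying the hypothesis. All but a fraction $o(1)$ of its edges have $|q_e|\le1-\eta$. By (11) with $\theta=\theta'=w_*$, the pair reaches these energies with probability at most $4^{-MN}e^{C\sqrt tMN}$.

The fraction of pairs with $\sum q_x^2>\varepsilon^2N/4$ is at most $2^{N/2}e^{-\varepsilon^2MN/16}$. A union bound concludes, for small $t_0$. ∎

## V. Interfaces between replicas

Lemma 7(c) is a local statement. It is compatible with two replicas that agree on some finite domains and disagree on others. We now exclude this.

### A. The entropy balance of a region

Let $2^{h-1}<L\le2^h$. For $0\le k\le h$, cut every axis at the points $\lfloor jL2^{k-h}\rfloor$. The nonempty products of the resulting intervals are the *$k$-blocks*. They are nested, their sides are comparable to $2^k$, and each has at most $2^d$ children. The $0$-blocks are the cells.

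For $A\subset\Lambda$, write $U=\Lambda\setminus A$. Let $\partial A$ be the set of edges between $A$ and $U$, and put $n=|\partial A|$. Call $A$ *$K$-admissible* if $n\ge1$ and, for every $k$, at most $Kn2^{-k}$ of the $k$-blocks contain an endpoint of $\partial A$.

Taking $k=h$ shows that $n\ge L/K$. The blocks in question form a rooted tree with at most $2Kn$ nodes, so there are at most $e^{CKn}$ admissible sets with a given $n$.

An event is *overwhelming* if, for some $\chi>1/(2d)$ and all large $L$, it fails with probability at most $\exp(-L^\chi)$. The constant $K$ will be fixed before $M$. Hence a bound that fails for each fixed $A$ with probability at most $Ce^{-c_*Mn}$ holds overwhelmingly for all admissible $A$ at once.

**Lemma 8.** *For every $\epsilon'>0$ there is $K$ with the following property. If $\epsilon'N<|D|<(1-\epsilon')N$, there is a $K$-admissible $A$ such that every edge of $\partial A$ has its $A$-endpoint in $D$ and its $U$-endpoint outside $D$.*

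**Proposition 9.** *On an extension of the probability space there are random variables $\ell_e,\ell_x$, with $i=\mathbb E\ell_e$ independent of $e$, that have the following properties. For a set $\mathcal E$ of edges and cells, write $\ell(\mathcal E)$ for their sum and $J_{\mathcal E}$ for the corresponding couplings.*

*(a) If $r(\sigma,J_{\mathcal E})\ge0$ and $\mathbb E_0r=1$, then $\mathbb E[r\,e^{-\ell(\mathcal E)}]=1$.*

*(b) Let $\mathcal E_U$ consist of the cells of $U$ and the edges within $U$. Fix $K$ and $\gamma>0$, and let $M$ be large. Then overwhelmingly, for all admissible $A$,*
$$\ell(\mathcal E_U)-\log G(\sigma_U\mid\sigma_A)\le M|U|\log2-\tfrac12in+\gamma Mn.$$

The proofs are in Appendices A and B. One may think of $\ell_e$ as the information about the sample carried by the edge $e$. On the whole torus, information and thermal entropy add up to exactly $MN\log2$. A region lacks its boundary edges, and so falls short by a surface term.

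Apply (a) to a single edge, with $r\propto e^{w_*w_e(\sigma_e)}$. Jensen's inequality, (11) and Lemma 7(a) give
$$i\ge\big(w_*\bar w-\tfrac12w_*^2-o(1)\big)M\ge6c_0M,\qquad c_0=\frac{\log2}{8d}.\tag{16}$$

### B. The cost of an interface

**Proposition 10.** *Fix $\epsilon'>0$ before $M$. Overwhelmingly, the set $D=\{x:q_x<1-\delta\}$ has at most $\epsilon'N$ or at least $(1-\epsilon')N$ cells.*

*Proof.* Take $K$ from Lemma 8 and fix an admissible $A$. Let $W\subset U$ and $W'\subset A$ be the sets of endpoints of $\partial A$. We write $u$ for configurations on $W$ and $v$ for those on $W'$. Their values at the endpoints of $e\in\partial A$ are $u_e$ and $v_e$.

Let $e^{ba(u)}$ and $e^{ba'(v)}$ be the partition functions of $U$ and $A$ with these values fixed and the edges of $\partial A$ omitted. The Gibbs law of $(u,v)$ is proportional to $e^{bE(u,v)}$, where
$$E(u,v)=a(u)+a'(v)+X(u,v),\qquad X(u,v)=\sum_{e\in\partial A}w_e(u_e,v_e).$$
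Put $\Gamma=\max E$, and let $(u^1,v^1)$ be the values of $\sigma^1$. Say that $u'$ is *near* $u$ if their overlap is at least $1-\delta$ in every cell. Say that $v'$ is *far* from $v$ if their overlap is below $1-\delta$ in every cell. The number of $u'$ near a given $u$ is $e^{o(1)Mn}$.

*Step 1: the outside has many better boundary values than that of the sample.* Let $\mathcal L$ consist of the $\lceil e^{c_0Mn}\rceil$ configurations $u$ with the largest $a(u)$. There are enough of them because $|W|\ge n/(2d)$. Put $a_*=\min_{\mathcal L}a$.

Define a law $P$ for $\sigma_U$ as follows. Choose $u'$ uniformly in $\mathcal L$, choose $\sigma_W$ uniformly near $u'$, and fill in $U\setminus W$ from the Gibbs measure given $\sigma_W$. This law depends only on $J_{\mathcal E_U}$. If some element of $\mathcal L$ is near $u^1$, then
$$P(\sigma_U^1)\ge e^{-(c_0+o(1))Mn}\,G(\sigma^1_U\mid\sigma^1_A).$$
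By Proposition 9(a) and Markov's inequality, except with probability $e^{-\gamma Mn}$,
$$M|U|\log2+\log P(\sigma^1_U)\le\ell(\mathcal E_U)+\gamma Mn.$$
With $\gamma=c_0/2$, these two bounds contradict Proposition 9(b) and (16). So overwhelmingly
$$a(u')\le a_*\qquad\text{for all }u'\text{ near }u^1.\tag{17}$$

*Step 2: the choice within $\mathcal L$ gains energy.* In this step and the next, $\mathbb E'$ is the expectation given the couplings outside $\partial A$. Put
$$\Psi(s)=\mathbb E'\max_v\Big[a'(v)+s\sum_{e\in\partial A}h_e(v_e)\Big].$$
This function is $CMn$-Lipschitz. Apply (12). Then use (G2) to replace $z_e(u_e,v_e)$ by $s\,h'_e(u_e)+\sqrt{1-s^2}\,h_e(v_e)$. This gives
$$\mathbb E'\Gamma\ge a_*+\Psi(1)-Cs^2Mn+s\,\mathbb E'\max_{u\in\mathcal L}\sum_eh'_e(u_e)-o(1)Mn.$$
At most $2^n2^{c_0Mn/2}$ configurations differ from a given one in at most $c_0n/2$ cells. So $\mathcal L$ contains at least $e^{c_0Mn/2}$ elements that differ pairwise in more than $c_0n/2$ cells. By (G3), the last expectation is at least $cMn$. Choosing $s$ small, we find $c_1=c_1(d)>0$ with
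$$\mathbb E'\Gamma\ge a_*+\Psi(1)+4c_1Mn.\tag{18}$$

*Step 3: a second filling of the inside does not share this gain.* For $0<\kappa\le1$, let
$$\Gamma_\kappa=\max\big[E(u,v)+\kappa\big(a'(v')+X(u',v')\big)\big],$$
where the maximum runs over all $u,v$, all $u'$ near $u$ and all $v'$ far from $v$. On each edge, the overlap of $(u_e,v_e)$ and $(u'_e,v'_e)$ lies in $[-\delta/2,1-\delta/2]$. So (13) applies.

By (G1), we may then fix the pattern of flips between $u$ and $u'$ at a cost $o(1)Mn$. With the pattern fixed, $u'_e$ is a function of $u_e$. By (G2), the expected maximum only grows when we replace
$$z_e(u_e,v_e)+\kappa z'_e(u'_e,v'_e)\qquad\text{by}\qquad\sqrt{1+\kappa^2}\,z_e(u_e,v_e)+\kappa h_e(v'_e).$$
Dropping the constraint on $v'$ and using (12), we obtain
$$\mathbb E'\Gamma_\kappa\le\mathbb E'\Gamma+\kappa\Psi(1)+(C\kappa^2+o(1))Mn.\tag{19}$$

*Step 4: conclusion.* Both $\Gamma$ and $\Gamma_\kappa$ are $C_*\sqrt{Mn}$-Lipschitz in the couplings of $\partial A$. They are therefore within $\kappa^2Mn$ of their conditional means, except with probability $Ce^{-c_*Mn}$. There are at most $4^{Mn}$ pairs $(u,v)$, so $E(u^1,v^1)\ge\Gamma-3Mn/b$ except with probability $e^{-Mn}$.

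Insert $(u^1,v^1)$ in $\Gamma_\kappa$, use (19), and choose $\kappa=\kappa(d)$ small. For all $u'$ near $u^1$ and $v'$ far from $v^1$, we get
$$a'(v')+X(u',v')\le\Psi(1)+c_1Mn.$$
By (17) and (18), all these pairs have $E(u',v')\le\Gamma-2c_1Mn$. Since $b$ is large, their total Gibbs weight is at most $4^{Mn}e^{-2bc_1Mn}\le e^{-Mn}$.

This holds overwhelmingly for all admissible $A$. If $|D|$ is intermediate, Lemma 8 gives an admissible $A$ for which $\sigma^2$ realizes such a pair. Summing $e^{-Mn}$ over admissible sets completes the proof. ∎

### C. Proof of Theorem 1

Let $\epsilon'=\min(\eta,c/(4b))$, with $c$ from Lemma 7(c). Apply Proposition 10 to $(\sigma^1,\sigma^2)$ and to $(\sigma^1,-\sigma^2)$, and use Lemma 7(d). Overwhelmingly, one of the following holds.

* *High:* for one choice of sign, $\pm q_x\ge1-\delta$ on at least $(1-\epsilon')N$ cells.
* *Low:* $N^{-1}\sum_xq_x^2\le\varepsilon^2/4$.

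Now restore the leaves. At a leaf, $\sigma^1\sigma^2$ equals its value at the parent times a sign. Under $\mathbb P$ these signs are i.i.d. with mean $q_\beta$, and independent of the other spins. Take so many leaves that the other vertices form a negligible fraction of the graph. Hoeffding's inequality then gives $|R_{12}-q_\beta N^{-1}\sum_xq_x|\le\varepsilon/2$ overwhelmingly. This proves (a).

On the high event, at most a fraction $2\epsilon'$ of the edges have $|q_e|<1-\delta$. By Lemma 7(c), the low event therefore has probability at least $c/(4b)$ for large $L$. By Lemma 7(b), it has probability $o(1)$. This proves (b).

For (c), let $\chi=\mathbf 1\{|R_{12}|\le2\varepsilon\}$, and take a subsequential local limit of $(J,\sigma^1,\sigma^2,\chi)$. By (a), changing finitely many spins leaves $\chi$ unchanged with probability tending to one. Hence, given $(J,\chi)$, the limiting pair is a Gibbs measure for the product of two copies of the model. It is therefore a mixture of products of extremal Gibbs measures [14, Ch. 7].

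Given $\chi$, the limit is translation invariant. Since the law of $J$ is ergodic, $J$ is independent of $\chi$.

Suppose that almost surely the extremal measures form a single orbit under the flip. Then $\mathbb E[q_0^2\mid J,\chi]$ depends only on $J$, so $\mathbb E[q_0^2\mid\chi]$ is constant. But it is at most $\varepsilon^2/4$ for $\chi=1$ and close to one for $\chi=0$, and both values occur by (b). So the property in (c) has positive probability. By ergodicity it has probability one. ∎

### D. Comparison with earlier approaches

Several ingredients are borrowed.

* Log-concavity of Gaussian disorder given the sample appears in recent work, for example that of Boursier and Mourrat [15].
* Inequality (2) is a zero-temperature form of stochastic stability [16]. Section III also draws on the link between chaos and superconcentration [17], on the noise sensitivity of iterated majorities [18], and on the freezing mechanism of the binary perceptron [19].
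* Lemma 6 uses Lindeberg's method as in [20]. The decoupling of edges is in the spirit of Guerra and Toninelli [21].
* A chain with independent random energies on its edges was studied by Franz, Parisi and Ricci-Tersenghi [9], who noted that a window has more links than sites. This is the surface term of Proposition 9.
* The idea that the overlap behaves as a random-field Ising model is developed non-rigorously in [22]. Our coarse-graining follows Fisher, Fröhlich and Spencer [23].
* The variables $\ell_e$ are built from Föllmer's drift, which Lehec used to prove entropy inequalities [24].

The Peierls argument of Ding and Zhuang for the random-field model [25] rests on a symmetry that exchanges the two phases. Agreement and disagreement have no such symmetry, and Proposition 9 takes its place. To our knowledge, Propositions 2, 9 and 10 are new.

## VI. Discussion

Short range, finite dimension, Ising spins and i.i.d. Gaussian pair couplings do not force a single pair of states. On the graphs constructed here, macroscopically different states share the finite-volume Gibbs measure, as the second-level description of [4] requires. A proof of the droplet picture on $\mathbb Z^3$ would have to use more about that lattice than its periodicity and dimension.

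The result has three limits. First, the unit cell is very large and depends on $I$ and $\varepsilon$, and the weight $m$ is small. Nothing is claimed for $\mathbb Z^d$ itself.

Second, the law of $|R_{12}|$ has the two-peak form of one-step RSB only at resolution $\varepsilon$. We have not excluded finer structure within the peaks, and we have not determined the number of pure states.

Third, the gain per scale in Lemma 11 below comes from the factor $2^{-j(d-2)/2}$. It disappears for $d=2$, so the argument does not reach the dimension studied in [4].

## Appendix A: Coarse-graining

Let $\Pi_k$ denote averaging over $k$-blocks. Let $f$ be the indicator of $A$ or of $U$, and let $n_Q$ be the number of edges of $\partial A$ inside a $k$-block $Q$. The $L^1$ Poincaré inequality in a box gives
$$\sum_{x\in Q}|f-\Pi_kf|\le C2^kn_Q.\tag{20}$$

*Proof of Lemma 8.* Put $D_0=D$. For $1\le k\le h-3$, obtain $D_k$ from $D_{k-1}$ as follows. As long as the current set or its complement has a component of $\ell^\infty$-diameter less than $2^k$, move that component to the other side.

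Each move deletes the boundary of the component and leaves all other boundary edges unchanged, with their orientation. Such a component has at most $2^{k+1}$ cells per boundary edge. So, with $n_k=|\partial D_k|$, stage $k$ moves at most $2^{k+1}n_{k-1}$ cells.

Suppose $n_k\le aN4^{-k}$ for all $k$. Then at most $8aN$ cells are moved in total. By (20), $D_{h-3}$ or its complement has at most $CaN$ cells. If $a$ is a small multiple of $\epsilon'$, this contradicts the hypothesis. So $n_k>aN4^{-k}$ for some $k$, and we take $A=D_k$.

It remains to check admissibility at each level $j$. For $j=0$ there are at most $2n$ endpoints. For $j>k$, the total number of $j$-blocks is at most $CN2^{-3j}\le Cn2^{-j}/a$.

For $1\le j\le k$, take an edge of $\partial A$ and an endpoint $x$. The components on both sides of the edge have diameter at least $2^k$. Hence each $\ell^\infty$-sphere about $x$ of radius between $1$ and $2^{j-1}$ meets both $A$ and $U$. Being connected, it contains an edge of $\partial A$. So at least $2^{j-1}$ boundary edges lie within distance $2^{j-1}$ of $x$, and at most $Cn2^{-j}$ of the $j$-blocks contain an endpoint. ∎

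Call a random vector $\zeta$ *$v$-sub-Gaussian* if $\mathbb Ee^{\langle c,\zeta-\mathbb E\zeta\rangle}\le e^{v^2|c|^2/2}$ for all vectors $c$. By Hölder's inequality, the parameters add under sums.

**Lemma 11.** *Let $d\ge3$, and let $\zeta$ be a $v$-sub-Gaussian field on $\Lambda$ with constant mean. For large $L$, except with probability $\exp(-L^{1/(2d-1)})$,*
$$|\langle\zeta,(\Pi_k-\Pi_h)\mathbf 1_U\rangle|\le C_Kv\,2^{-k/4}n\qquad\text{for all }k\text{ and all admissible }A.$$

*Proof.* We may assume that $\zeta$ is centred. Fix $j\ge1$ and $n$, and put $p_*=n2^{-j(d-1)}$ and $p=\lceil p_*\rceil$. For a $j$-block $Q$, let $Y_Q=\sum_{Q'}|\sum_{x\in Q'}\zeta_x|$, where $Q'$ runs over the children of $Q$.

The function $(\Pi_{j-1}-\Pi_j)\mathbf 1_U$ is constant on each child. By (20), it is bounded there by $C\min(1,n_Q2^{-j(d-1)})$. These minima sum to at most $p_*$. Therefore
$$|\langle\zeta,(\Pi_{j-1}-\Pi_j)\mathbf 1_U\rangle|\le C\,\frac{p_*}p\,\max_{\mathcal S}\sum_{Q\in\mathcal S}Y_Q,$$
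where $\mathcal S$ ranges over collections of at most $p$ of the $j$-blocks meeting $\partial A$.

By admissibility, such a collection and its ancestors number at most $\sum_{l\ge j}\min(p,Kn2^{-l})\le C_Kjp$. As $A$ varies, there are thus at most $e^{C_Kjp}$ choices of $\mathcal S$ together with signs for the children. Each signed sum is $v(p2^{jd})^{1/2}$-sub-Gaussian. Hence all the maxima are at most $C_Kvp\,2^{jd/2+j/4}$, except with probability
$$\exp(-2^{j/2}p)\le\exp(-n^{1/(2d-2)}).$$
Level $j$ then contributes at most $C_Kvn\,2^{-j(d-2)/2+j/4}\le C_Kvn2^{-j/4}$. Sum the contributions over $j>k$, and the probabilities over $j\le h$ and $n\ge L/K$. ∎

## Appendix B: Proof of Proposition 9

Below, $k_0$ is a large constant chosen before $M$.

### 1. The information carried by the couplings

Let $(X_s)_{0\le s\le1}$ be a Brownian bridge from $0$ to $g$, independent of the spins. Its law has density $\rho(X_1)$ with respect to Wiener measure. Put
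$$\psi_s(\cdot)=\log\mathbb E\rho(\cdot+\sqrt{1-s}\,\mathsf g),\qquad\mathsf u_s=\nabla\psi_s(X_s),$$
with $\mathsf g$ standard Gaussian. By (14), every coordinate of $\mathsf u_s$ is bounded by $2\beta$. By Girsanov's theorem and Itô's formula, $\mathsf B=X-\int\mathsf u\,ds$ is a Brownian motion, and
$$\log\rho(g)=\int_0^1\mathsf u\cdot d\mathsf B+\frac12\int_0^1|\mathsf u|^2ds.$$

Let $\hat\ell_e$ and $\ell_x$ be the contributions to this sum of the couplings of the edge $e$ and of the cell $x$. Each involves at most $C_*M$ coordinates. Let $r_e$ be the conditional Gibbs probability of the sampled internal spins of $e$ given $\sigma_e$, divided by their uniform probability. Put $\ell_e=\hat\ell_e-\log r_e$. Then
$$\sum_e\ell_e+\sum_x\ell_x=MN\log2+\log G(\sigma).\tag{21}$$

Reweight $\mathbb P$ by $\exp(-\sum_{e\in\mathcal E}\hat\ell_e-\sum_{x\in\mathcal E}\ell_x)$. By Girsanov's theorem, $g_{\mathcal E}$ becomes standard Gaussian. So $J_{\mathcal E}$ becomes independent of the spins, which are uniform. Under this law $r\prod_{e\in\mathcal E}r_e$ has mean one. This proves (a).

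By Prékopa's theorem, $\psi_s$ is concave. Being the logarithm of a Gaussian convolution, it also has Hessian at least $-1/(1-s)$. Thus $\nabla\psi_s$ is $(1-s)^{-1}$-Lipschitz, and (G1) applies to $X_s$. It follows that the squared norms of $\mathsf u_s$ on the edges and cells form a $C_*\sqrt M/(1-s)$-sub-Gaussian vector.

Split the time integral at the points $1-2^{-k}$. Include in the first piece the stochastic integrals and the terms $\log r_e$, which form $C_*\sqrt M$-sub-Gaussian vectors. We obtain
$$\ell-\mathbb E\ell=\sum_{k\ge0}\zeta^{(k)}.$$
Each $\zeta^{(k)}$ is $C_*\sqrt M$-sub-Gaussian, and for $k\ge1$ its entries are bounded by $C_*M2^{-k}$.

Put $\lambda_x=\ell_x+\frac12\sum_{e\ni x}\ell_e$, so that
$$\ell(\mathcal E_U)=\frac{|U|}N\sum_x\lambda_x+\langle\lambda,(1-\Pi_h)\mathbf 1_U\rangle-\frac12\sum_{e\in\partial A}\ell_e.$$

In the last sum, use sub-Gaussianity for $k<k_0$ and the uniform bound for $k\ge k_0$. The sum is at least $in-\gamma Mn/2$, except with probability $e^{-c_*Mn}$.

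In the middle term, apply Lemma 11 directly to the pieces with $k<k_0$. For $k\ge k_0$, first replace $\mathbf 1_U$ by $\Pi_j\mathbf 1_U$, where $j=\min(\lfloor k/2\rfloor,h)$. By (20) this costs $C_*M2^{-k/2}n$. Then apply Lemma 11, which is needed only for $k<2h$. The total is at most $C_*(k_0\sqrt M+2^{-k_0/2}M)n$.

Together with (21), this shows that overwhelmingly
$$\ell(\mathcal E_U)\le M|U|\log2+\frac{|U|}N\log G(\sigma)-\tfrac12in+\tfrac12\gamma Mn.\tag{22}$$

### 2. The thermal entropy

It remains to show that overwhelmingly
$$-\log G(\sigma_U\mid\sigma_A)\le-\frac{|U|}N\log G(\sigma)+\tfrac12\gamma Mn.\tag{23}$$

For an ordering $\prec$ of the cells, put $\iota_x=-\log G(\sigma_x\mid\sigma_{\prec x})\ge0$. These terms sum to $-\log G(\sigma)$. Summing over the spins in reverse order shows that, for every deterministic $c\in[0,1]^\Lambda$,
$$\mathbb E\exp\big(-\log G(\sigma_U\mid\sigma_A)-\langle\iota,\mathbf 1_U\rangle\big)=1,\qquad\mathbb E\exp\big(\langle\iota,c\rangle-M\|c\|_1\big)\le1.\tag{24}$$

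*The ordering.* Let $S_k$ be the set of cells with some coordinate equal to a cut point of level $k$. Then $S_0=\Lambda$ and $|S_k|\le C2^{-k}N$. Put $S_{h+1}=\emptyset$. Define $k'=0$ for $k<k_0$, and $k'=k-\lfloor k/(8d)\rfloor$ otherwise.

A *patch of level $k$* is a nonempty intersection of $S_k\setminus S_{k+1}$ with a $k'$-block. Order the cells by decreasing level, keeping each patch consecutive. Let $T_k$ average a function over each patch of level $k$, and vanish on the other cells.

Translate this construction by $z\in\Lambda$, indicated by a superscript, and write $\mathrm{av}$ for the average over $z$. Define
$$\vartheta^{(k)}=\mathrm{av}\,T_k^z\iota^z.$$
These fields have constant mean, and $\sum_k\sum_x\vartheta_x^{(k)}=-\log G(\sigma)$.

*Concentration.* A patch $P$ of level $k$ lies in one *room*, meaning a $(k+1)$-block with $S_{k+1}$ removed, or $\Lambda$ if $k=h$. No edge touches two rooms. Let $C_1$ be the set of cells of the room that do not precede $P$, and let $C_2=C_1\setminus P$. By the Markov property,
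$$\sum_{x\in P}\iota_x=\log G(\sigma_{C_2}\mid\sigma_{C_2^c})-\log G(\sigma_{C_1}\mid\sigma_{C_1^c}).$$
This depends only on the coordinates of $g$ that touch the room, and it is $C_*(M2^{kd})^{1/2}$-Lipschitz.

A room contains at most $C2^{(k-k')d}$ patches of level $k$. So for any vector $c$ with patch averages $\bar c_P$, the squared Lipschitz constant of $\langle T_k^z\iota^z,c\rangle$ is at most
$$C_*M2^{kd}\,2^{(k-k')d}\sum_P\bar c_{P+z}^{\,2}.$$
There are at most $CN2^{-k'd}$ patches, so $\mathrm{av}\sum_P\bar c_{P+z}^{\,2}\le C2^{-k'd}|c|^2$. By (G1), $\vartheta^{(k)}$ is $C_*\sqrt M\,2^{(k-k')d}$-sub-Gaussian. The series $\sum_k2^{(k-k')d-k'/4}$ converges, so Lemma 11 gives, overwhelmingly,
$$\sum_k\langle\vartheta^{(k)},\Pi_{k'}\mathbf 1_U\rangle\le-\frac{|U|}N\log G(\sigma)+C_*\sqrt M\,n.\tag{25}$$

*The approximation error.* Put $c^z=|\mathbf 1_U-\sum_kT_k^z\Pi_{k'}\mathbf 1_U|\in[0,1]^\Lambda$. Since $\iota^z\ge0$ and $T_k^z$ is self-adjoint,
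$$\mathrm{av}\langle\iota^z,\mathbf 1_U\rangle\le\sum_k\langle\vartheta^{(k)},\Pi_{k'}\mathbf 1_U\rangle+\mathrm{av}\langle\iota^z,c^z\rangle.\tag{26}$$

The function $c^z$ vanishes on the levels below $k_0$. Translating $\mathbf 1_U$ by a vector of length at most $C2^{k'}$ changes it by at most $C2^{k'}n$ in $\ell^1$. By (20), so does applying $\Pi_{k'}$. Level $k$ occupies a fraction at most $C2^{-k}$ of the cells. Therefore
$$\mathrm{av}\|c^z\|_1\le Cn\sum_{k\ge k_0}2^{k'-k}\le\gamma n/8.$$

By Jensen's inequality, both expectations in (24) remain at most one when their exponents are averaged over $z$. Markov's inequality and (26) then show that, except with probability $2e^{-\gamma Mn/8}$,
$$-\log G(\sigma_U\mid\sigma_A)\le\sum_k\langle\vartheta^{(k)},\Pi_{k'}\mathbf 1_U\rangle+\tfrac38\gamma Mn.$$
With (25), this proves (23) for large $M$. Adding (22) and (23) gives Proposition 9(b). ∎
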